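\documentclass{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator*{\mini}{minimize}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof That Depth Creates No Bad Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The square loss of a deep linear network is not convex, yet each of its local minima is global. How little is needed to see this? We give a short proof that is valid for every depth, every choice of widths, and every data set. Depth is handled by one induction, which never locates a bottleneck layer or raises the rank of a matrix. What remains is settled by evaluating the loss along one explicit curve. Only elementary calculus and linear algebra are assumed.
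\end{abstract}

\section{Introduction}

Neural networks are trained by local search on non-convex objectives, so it matters whether a local minimum can be worse than a global one. Linear networks isolate the part that \textit{depth} plays in this question. For the square loss, and under conditions on the data, bad local minima were ruled out by \citet{baldi1989} for one hidden layer and by \citet{kawaguchi2016} for any number of layers. \citet{lu2017} required only that the input and target matrices have full row rank. Their proof moves a local minimum to one whose product has maximal rank, passes to a rank-constrained shallow model through the perturbation theory of singular subspaces, and then classifies the local minima of that model.

Simpler arguments followed. \citet{laurent2018} treated every convex differentiable loss, provided that the network has no \textit{bottleneck}, that is, no hidden layer narrower than both the input and the output. Building on their theorem, \citet{zhang2019} reduced networks with a bottleneck to two layers. Combined with the two-layer analysis of \citet{zhou2018}, this removed all conditions on the data. There are also approaches through determinantal varieties \citep{trager2020}, through paths and orthogonal projectors \citep{lejay2026}, and, under conditions on the widths, through local openness \citep{nouiehed2018}.

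In this paper, we prove the theorem from scratch and with no condition on the data or the widths. The new step is an induction over all blocks of consecutive layers. A one-line rank inequality shows that, when the product is rank deficient, every block can be shortened at one of its two ends. Since we never need to know which end, a bottleneck causes no extra work.

\section{Main Result}

Fix positive widths $d_0,\dots,d_H$, and let $d_p$ be the smallest of them. For inputs $X\in\bbR^{d_0\times m}$ and targets $Y\in\bbR^{d_H\times m}$, the deep problem is
\begin{equation}\label{eq:deep}
\mini_{W}\ \ L(W)=\frac12\|W_H\cdots W_1X-Y\|_F^2,
\end{equation}
where $W=(W_1,\dots,W_H)$ and $W_i\in\bbR^{d_i\times d_{i-1}}$. We call $W_H\cdots W_1$ the \textit{product} of $W$. Its rank is at most $d_p$, which leads to the shallow problem
\begin{equation}\label{eq:shallow}
\mini_{R}\ \ \frac12\|RX-Y\|_F^2\quad\text{s.t.}\quad\rank(R)\le d_p.
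\end{equation}
Local minima are not required to be strict.

The first statement deals with products of rank below $d_p$. It holds for any differentiable loss.

\begin{thm}[Unused rank forces a zero gradient]\label{thm:deficient}
Let $f:\bbR^{d_H\times d_0}\to\bbR$ be differentiable, and let $R$ be the product of a local minimum of $W\mapsto f(W_H\cdots W_1)$. If $\rank(R)<d_p$, then $\nabla f(R)=0$.
\end{thm}

For a product of rank $d_p$, we only multiply the last and first layers by square matrices close to the identity. The second statement says that these moves are enough.

\begin{thm}[The outer layers detect a best approximation]\label{thm:outer}
Let $R$ and $Y$ be matrices of the same size. If $(I,I)$ is a local minimum of $(P,Q)\mapsto\|PRQ-Y\|_F^2$, then $\|R-Y\|_F\le\|S-Y\|_F$ for every $S$ with $\rank(S)\le\rank(R)$.
\end{thm}

Together, the two statements give the main theorem.

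\begin{thm}[Every local minimum is global]\label{thm:main}
For all $X$ and $Y$, every local minimum of problem \eqref{eq:deep} is a global minimum.
\end{thm}

This is Theorem 2.3 of \citet{lu2017} without its two rank assumptions, which is the form obtained by \citet[Corollary 1]{zhang2019}.\footnote{\citet{nouiehed2018} report non-global local minima for certain widths when the data are unrestricted. For the square loss, such points are excluded by Zhang's corollary and by Theorem \ref{thm:main}. Our proof invokes no result from either paper.} We also recover Theorems 2.1 and 2.2 of \citet{lu2017}, the former for a wider class of losses, as in \citet{zhang2019} and \citet{trager2020}.

\begin{cor}[Relation to the shallow model]\label{cor:shallow}
\emph{(a)} If $f$ is convex and differentiable, the product of any local minimum of $W\mapsto f(W_H\cdots W_1)$ is a local minimum of $f$ among matrices of rank at most $d_p$.
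\emph{(b)} For all $X$ and $Y$, every local minimum of problem \eqref{eq:shallow} is a global minimum.
\end{cor}

Our contribution is the proof rather than the statements. Theorem \ref{thm:deficient} corresponds to Lemma 1 of \citet{zhang2019} and Proposition 9 of \citet{trager2020}, the closest earlier work. Zhang applies the theorem of Laurent and von Brecht, itself proved by induction, on each side of the bottleneck. He then builds a perturbation of many layers by a further induction. Trager et al.\ adapt this argument, treating networks with and without a bottleneck separately. Below, a single induction that changes one layer per step replaces all of these stages. Likewise, Theorem \ref{thm:outer} replaces both the transfer to a shallower model and the classification of that model's critical points.

Several ingredients are borrowed. Moving between local minima of equal value goes back to \citet{kawaguchi2016}. Making a rank-one change that preserves the product, and then subtracting two optimality conditions, is the device of \citet{laurent2018}. Theorem \ref{thm:outer} is a variant of classical facts about low-rank approximation \citep{baldi1989,helmke1995}. Its proof combines a standard test direction (compare \citealp{ha2018}) with a trace argument for the theorem of \citet{eckart1936}. An open linear map is used to eliminate $X$ in \citet{nouiehed2018}.

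\section{Proof}

Sections \ref{sec:deficient}--\ref{sec:main} contain the complete proof of the main theorem. Section \ref{sec:cor} derives the corollary.

\subsection{Proof of Theorem \ref{thm:deficient}}\label{sec:deficient}

At a local minimum, the gradient with respect to each layer vanishes. The idea is to extend this from single layers to products of consecutive layers, and finally to the whole product.

{\bf Proof:} Let $G=\nabla f(R)^T$, and let $\mathcal M$ be the nonempty set of all local minima with product $R$. If $W\in\mathcal M$, then every point close enough to $W$ with product $R$ is also in $\mathcal M$. Indeed, $W$ minimizes the loss over some open set, and so does any point of that set with the same loss.

For $W\in\mathcal M$, write
\[
A_i=W_H\cdots W_{i+1},\qquad B_i=W_i\cdots W_1,\qquad A_H=I,\qquad B_0=I,
\]
so that $R=A_iB_i$ for each $i$. We prove by induction on $j-i$ that
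\begin{equation}\label{eq:block}
B_i\,G\,A_j=0\qquad\text{for all } W\in\mathcal M \text{ and } 0\le i<j\le H.
\end{equation}
The pair $(i,j)=(0,H)$ then gives $G=0$.

If $j-i=1$, then $B_iGA_j$ is the transpose of the gradient of the loss with respect to $W_j$, so it is zero.

Let $j-i\ge2$. If $A_{i+1}$ were injective and $B_{j-1}$ were surjective, we would have
\begin{equation}\label{eq:rank}
\rank(R)=\rank(A_{j-1}B_{j-1})=\rank(A_{j-1})\ge\rank(A_{i+1})=d_{i+1}\ge d_p,
\end{equation}
where the first inequality holds because $A_{j-1}$ is a left factor of $A_{i+1}$. This contradicts the hypothesis. Hence there is a vector $u\ne0$ with $A_{i+1}u=0$ or with $u^TB_{j-1}=0$.

\begin{itemize}
\item If $A_{i+1}u=0$, add $uv^T$ to $W_{i+1}$. The product changes by $A_{i+1}uv^TB_i=0$, so the new point is in $\mathcal M$ for all small $v$. The matrix $B_{i+1}GA_j$ changes by $uv^T(B_iGA_j)$.
\item If $u^TB_{j-1}=0$, add $vu^T$ to $W_j$. The product changes by $A_jvu^TB_{j-1}=0$, so the new point is in $\mathcal M$ for all small $v$. The matrix $B_iGA_{j-1}$ changes by $(B_iGA_j)vu^T$.
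\end{itemize}

In either case, the induction hypothesis says that the matrix in question is zero at both the old and the new point, so its change is zero. Since $u\ne0$ and $v$ is any small vector, $B_iGA_j=0$. \qed

\subsection{Proof of Theorem \ref{thm:outer}}\label{sec:outer}

The first-order conditions make the residual orthogonal to $R$ on both sides. One curve then shows that no singular value of the residual exceeds a positive singular value of $R$, and this certifies optimality.

{\bf Proof:} Let $E=Y-R$. The claim is trivial if $R=0$ or $E=0$, so assume that neither is zero. The gradients with respect to $P$ and $Q$ vanish at $(I,I)$, which gives
\begin{equation}\label{eq:orth}
ER^T=0,\qquad R^TE=0.
\end{equation}
Thus $R$ and $E$ have orthogonal row spaces and orthogonal column spaces.

Let $\sigma$ be the smallest positive singular value of $R$, with unit left and right singular vectors $u,v$. Let $\tau$ be the largest singular value of $E$, with unit left and right singular vectors $x,y$. Consider
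\[
R_t=(I+t\,xu^T)\,R\,(I+t\,vy^T)=R+\sigma\left(t\,xv^T+t\,uy^T+t^2xy^T\right).
\]
By \eqref{eq:orth}, the matrices $xv^T$, $uy^T$, $xy^T$ are orthonormal in the Frobenius inner product, and their inner products with $E$ are $0$, $0$, $\tau$. Therefore
\[
\|R_t-Y\|_F^2=\|E\|_F^2+2\sigma(\sigma-\tau)\,t^2+\sigma^2t^4,
\]
and local minimality forces $\tau\le\sigma$.

Write $\Pi_M$ for the orthogonal projection onto the column space of a matrix $M$. By the choice of $\sigma$, the matrix $N=RR^T-\sigma^2\Pi_R$ is positive semidefinite. From \eqref{eq:orth} and $\tau\le\sigma$ we get $EE^T\preceq\sigma^2(I-\Pi_R)$, and hence
\[
YY^T=RR^T+EE^T\preceq N+\sigma^2I.
\]
If $\rank(S)\le\rank(R)$, it follows that
\[
\|\Pi_SY\|_F^2=\tr(\Pi_SYY^T)\le\tr(N)+\sigma^2\rank(R)=\|R\|_F^2.
\]
Consequently, $\|S-Y\|_F^2\ge\|(I-\Pi_S)Y\|_F^2\ge\|Y\|_F^2-\|R\|_F^2=\|E\|_F^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

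We first absorb $X$ into the first layer. If $X=0$, the loss is constant. Otherwise write $X=CV^T$, where the columns of $V$ are an orthonormal basis of the row space of $X$ and $C$ has full column rank. Then
\[
L(W)=\frac12\|W_H\cdots W_2(W_1C)-YV\|_F^2+\frac12\|Y(I-VV^T)\|_F^2.
\]
The linear map $W_1\mapsto W_1C$ is surjective, hence open. It therefore carries a local minimum of $L$ to a local minimum of the problem with data $(I,YV)$ and input width $\rank(X)$. If the latter is global, so is the former. We may thus assume that $X=I$, with $d_p$ denoting the smallest width of the new network.

Let $W$ be a local minimum with product $R$. If $\rank(R)<d_p$, Theorem \ref{thm:deficient} gives $R-Y=0$, so the loss is zero. Suppose that $\rank(R)=d_p$. Multiplying $W_H$ on the left by $P$ and $W_1$ on the right by $Q$ turns the product into $PRQ$, so the hypothesis of Theorem \ref{thm:outer} holds. Every product has rank at most $d_p=\rank(R)$, so none is closer to $Y$ than $R$ is. \qed

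\subsection{Proof of Corollary \ref{cor:shallow}}\label{sec:cor}

(a) Let $R$ be the product. If $\rank(R)<d_p$, then $R$ minimizes $f$ by Theorem \ref{thm:deficient} and convexity. Suppose that $\rank(R)=d_p$. As above, $f(PRQ)\ge f(R)$ for all $P,Q$ near the identity. For $S$ near $R$ with $\rank(S)\le d_p$, put
\[
Q=I+R^+(S-R),\qquad T=SQ^{-1},\qquad P=I+(T-R)R^+,
\]
where $R^+$ is the Moore--Penrose pseudoinverse. Both $P$ and $Q$ tend to the identity as $S\to R$. Since $RQ=RR^+S$, we have $R=RR^+T$, so the row space of $T$ contains that of $R$. As $\rank(T)\le\rank(R)$, the two spaces are equal. Hence $PR=TR^+R=T$, so $S=PRQ$ and $f(S)\ge f(R)$.

(b) Every matrix of rank at most $d_p$ is a product $W_H\cdots W_1$, because it factors through $\bbR^{d_p}$, which embeds in every layer. By continuity, any such factorization of a local minimum of \eqref{eq:shallow} is a local minimum of \eqref{eq:deep}. It is global by Theorem \ref{thm:main}, and the two problems take the same set of values. \qed

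\section{Conclusion}

The absence of bad local minima in deep linear networks comes down to two cases. If the product at a local minimum has less than the maximal rank, the vanishing of the gradient spreads from single layers to the whole network, by way of inequality \eqref{eq:rank}. If the product has maximal rank, the first and last layers alone reach every nearby product.

Neither observation depends on the square loss. Its particular form is needed only to absorb the data and, in Theorem \ref{thm:outer}, to show that a locally best low-rank approximation is globally best. For any other convex differentiable loss, Corollary \ref{cor:shallow}(a) leaves only the rank-constrained shallow problem to be examined.

\end{document}
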